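\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fl}{\underline{f}_T}
\newcommand{\Cl}{\underline{C}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Consistency Proof for Narrowest-Over-Threshold Change-point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baranowski, Chen and Fryzlewicz showed that their Narrowest-Over-Threshold (NOT) algorithm recovers the jumps of a piecewise-constant signal, and the kinks of a continuous piecewise-linear signal, at near-optimal rates. We give one short proof of both theorems, with the algorithm, the assumptions and the rates unchanged. Each change-point is assigned a deterministic window, called its core. Every interval over the threshold contains a core, and a least squares inequality forces NOT to split that core. Hence each core is split exactly once, which gives the number and the locations of the change-points together. No formula for either contrast function is needed. The same tools give the consistency of NOT with the strengthened Schwarz Information Criterion (sSIC) and under dependent noise.
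\newline

\noindent\textbf{keywords}: Basic inequality, change-point detection, knots, projection, segmentation.
\end{abstract}

\section{Introduction}

We work with observations
\begin{equation}\label{model}
Y_t=f_t+\varepsilon_t,\qquad t=1,\ldots,T,
\end{equation}
in which $\varepsilon_t$ is noise and the signal $f_t$ has an unknown number of jumps, or of kinks, at unknown positions.

For jumps, Wild Binary Segmentation \citep{WBS} splits the data recursively at the largest CUSUM statistic found on a random collection of intervals. The Narrowest-Over-Threshold (NOT) algorithm of \citet{BCF}, henceforth BCF, uses instead the shortest of those intervals on which the contrast is significant. This choice isolates the change-points and makes the method work for kinks as well. The main results of BCF, their Theorems 1 and 2, establish consistency in the two cases. They are proved by two five-step arguments resting on seven lemmas. These lemmas evaluate the noiseless contrast, bound it on intervals with two change-points, and determine how quickly it decays away from its peak. For kinks, this involves lengthy rational expressions.

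Similar guarantees are known for related procedures; see \citet{Seeded} for a deterministic system of intervals, \citet{ID} for expanding intervals and \citet{LABS} for binary segmentation with a look-ahead step. A particularly direct analysis is due to \citet{PCV}, who bound the localisation error by the width of the interval on which a change is detected. \citet{MGT} apply this idea to narrowest-over-threshold selection, modifying the recursion so that no change is found twice. That route needs intervals as short as the desired error, so it does not yield the theorems of BCF. These allow as few as $O(\log T)$ random intervals, all of which are then typically far longer than the error.

Our purpose is to prove the theorems of BCF without studying the shape of the contrast function. To see the idea, take an interval with a single jump, of size $\Delta$. Maximising the CUSUM is the same as fitting a step by least squares, and the fit is within $2\lambda$ of the signal in Euclidean norm, where $\lambda$ is of order $\sqrt{\log T}$. On the window with $m$ points on each side of the jump, the signal is at distance $\Delta\sqrt{m/2}$ from the constants. As soon as this exceeds $2\lambda$, the fit cannot be constant on the window, so the fitted jump lies inside it. We call the smallest such window the \emph{core} of the change-point. For a kink, constants are replaced by lines.

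The cores also control the recursion. An interval can exceed the threshold only if it contains an entire core, and a core that has been split is contained in no later interval. Thus localisation, the absence of repeated detections and correct stopping follow from a single induction. The proof uses two lemmas of a few lines each, and its only explicit sum is the variance of consecutive integers.

Several ingredients are borrowed. The covering argument for the random intervals goes back to \citet{WBS}. The union bound on the noise, the isolation of a change-point by the narrowest interval and the description of the contrasts by projections are in BCF. Lemma~\ref{L:size} is a form of their bounds on the peak contrast, with a shorter proof. For kinks, \citet{LABS} also uses this bound, sums it over the kinks in an interval, and controls the noise along differences of contrast vectors. The radius of a core is analogous to the detection radius of \citet{PCV}. Lemma~\ref{L:fit} is an instance of the standard basic inequality for least squares \citep[see e.g.][]{vdG}. What we add is the combination of this inequality with the cores, which replaces both the decay estimates and the separate analysis of stopping.

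Section~\ref{S:frame} describes NOT and states the main theorem. Sections~\ref{S:sic} and~\ref{S:dep} state the remaining consistency results of BCF, on the sSIC and on dependent noise. All proofs are in Appendix~\ref{S:proofs}; that of the main theorem occupies Sections~\ref{S:lemmas} and~\ref{S:main} only. No result from the papers above is assumed.

\section{The NOT framework}\label{S:frame}

\subsection{Setup}

Until Section~\ref{S:dep}, the $\varepsilon_t$ are i.i.d.\ $\mathcal N(0,1)$. Intervals consist of integers, sequences are regarded as vectors in $\R^T$, and $\|\cdot\|$ is the Euclidean norm. We treat two scenarios together, indexed by a degree $r$:
\begin{enumerate}[label=(S\arabic*)]
\item \textbf{Piecewise-constant mean}: $r=0$.
\item \textbf{Continuous piecewise-linear mean}: $r=1$.
\end{enumerate}
Put $\gamma=r+1/2$. Let $h_b(t)=(t-b)^r$ for $t>b$ and $h_b(t)=0$ for $t\le b$. In both scenarios,
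\begin{equation}\label{signal}
f=p+\sum_{j=1}^q a_jh_{\tau_j},\qquad 0=\tau_0<\tau_1<\cdots<\tau_q<\tau_{q+1}=T,
\end{equation}
where $p$ is a polynomial of degree at most $r$ and $a_j\ne0$. The size $\Delta_j=|a_j|$ of the $j$th change equals $|f_{\tau_j+1}-f_{\tau_j}|$ in (S1) and $|2f_{\tau_j}-f_{\tau_j-1}-f_{\tau_j+1}|$ in (S2). Write
\[
\fl=\min_{1\le j\le q}\Delta_j,\qquad \delta_T=\min_{1\le j\le q+1}(\tau_j-\tau_{j-1}).
\]
As in BCF, we assume $\delta_T\ge r+1$ for identifiability. The signal, including $q$, may vary with $T$.

\subsection{Projections and contrast functions}

For an interval $I=[s,e]\subset[1,T]$, let $Q_Iv$ be the residual from the least squares fit of a polynomial of degree at most $r$ to $v$ on $I$, extended by zero outside $I$. Then $Q_I$ is an orthogonal projection. Since a residual sum of squares cannot increase when points are removed,
\begin{equation}\label{mono}
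\|Q_Kv\|\le\|Q_Iv\|\le\|v\|\qquad\text{for } K\subset I.
\end{equation}
The \emph{margin} of an integer $b$ in $I$ is
\[
\mu_I(b)=\min(b-s+1-r,\;e-b).
\]
We call $b$ \emph{interior} to $I$ if $\mu_I(b)\ge1$, that is, if $s+r\le b<e$. Otherwise $h_b$ is a polynomial of degree at most $r$ on $I$, so
\begin{equation}\label{vanish}
Q_Ih_b=0\quad\text{unless $b$ is interior to $I$.}
\end{equation}
In particular, only interior change-points contribute to $Q_If$. For an integer $m\ge1$, define the window
\[
N(b,m)=[b-m+1-r,\;b+m].
\]
It is contained in $I$ exactly when $\mu_I(b)\ge m$, and its interior points are those at distance less than $m$ from $b$.

For $b$ interior to $I$, the contrast vector and the contrast function are
\[
\psi_I^b=Q_Ih_b/\|Q_Ih_b\|,\qquad \Cc_I^b(Y)=|\ip{Y}{\psi_I^b}|.
\]
In (S1) this is the absolute CUSUM statistic. In (S2) it is the kink contrast of BCF, which they derive by this same orthonormalisation.

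\subsection{The NOT algorithm}

Draw $M$ intervals independently and uniformly from those $[s,e]\subset[1,T]$ with $e-s>2r$. Given a threshold $\zeta_T$, call an interval $I$ \emph{significant} if $\Cc_I^b(Y)>\zeta_T$ for some interior $b$. Starting from $[s,e]=[1,T]$, NOT proceeds as follows.
\begin{enumerate}
\item If $[s,e]$ contains no significant drawn interval, stop.
\item Otherwise, select a shortest significant drawn interval $I\subset[s,e]$, and record an interior point $b$ of $I$ that maximises $\Cc_I^b(Y)$. We call $b$ a \emph{split}.
\item Repeat on $[s,b]$ and on $[b+1,e]$.
\end{enumerate}
Ties may be broken in any way. The splits, in increasing order, are the estimates $\hat\tau_1,\ldots,\hat\tau_{\hat q}$.

\subsection{Theoretical properties of NOT}

The cases $r=0$ and $r=1$ of the following result are Theorems 1 and 2 of BCF.

\begin{Theorem}\label{T:main}
Let $Y$ follow \eqref{model} in Scenario (S1) or (S2). There are constants $\Cl,C_1,C_2,C_3>0$, depending only on $r$, with the following property. If
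\[
\delta_T^\gamma\fl\ge\Cl\sqrt{\log T},\qquad
C_1\sqrt{\log T}\le\zeta_T<C_2\delta_T^\gamma\fl,\qquad
M\ge36T^2\delta_T^{-2}\log(T^2\delta_T^{-1}),
\]
then, with probability at least $1-2/T$, the output of NOT satisfies
\[
\hat q=q\qquad\text{and}\qquad
\max_{1\le j\le q}|\hat\tau_j-\tau_j|\,\Delta_j^{2/(2r+1)}\le C_3(\log T)^{1/(2r+1)}.
\]
\end{Theorem}

The error is thus at most $C_3\Delta_j^{-2}\log T$ for a jump and $C_3\Delta_j^{-2/3}(\log T)^{1/3}$ for a kink. The proof gives the conclusion on a single event for all thresholds in the stated range, and it covers every spacing down to $\delta_T=r+1$. Explicit constants appear in \eqref{constants}. They are not optimised, and they differ numerically from those in the proofs of BCF.

\section{NOT with the sSIC}\label{S:sic}

For a set $S$ of splits, let $V_S$ be the span of $\{h_b:b\in S\}$ and the polynomials of degree at most $r$. Up to an additive constant, the strengthened Schwarz Information Criterion with exponent $\alpha$ is
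\[
\mathrm{sSIC}(S)=\min_{v\in V_S}\|Y-v\|^2+|S|\log^\alpha T.
\]
NOT with the sSIC returns a minimiser of this criterion among the outputs of NOT for all thresholds, the drawn intervals being held fixed. The next result comprises Theorems 3 and 4 of BCF.

\begin{Theorem}\label{T:sic}
Let $Y$ follow \eqref{model} in Scenario (S1) or (S2), with $q$ and $\alpha>1$ fixed. Suppose that $\delta_T\ge\Cl_1T$, $T^r\fl\ge\Cl_2$ and $\max_t|f_t|\le\bar C$ for positive constants $\Cl_1,\Cl_2,\bar C$, and that $M\ge36\Cl_1^{-2}\log(\Cl_1^{-1}T)$. Then there is a constant $C$ such that, with probability tending to one, NOT with the sSIC gives $\hat q=q$ and
\[
\max_{1\le j\le q}|\hat\tau_j-\tau_j|\le
\begin{cases}C\log T&\text{in (S1)},\\ C\sqrt{T\log T}&\text{in (S2)}.\end{cases}
\]
\end{Theorem}

\section{NOT under dependent noise}\label{S:dep}

The noise enters our proofs only through tail bounds for its linear functionals. This gives the following result, which contains Corollaries 1 and 2 of BCF.

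\begin{Corollary}\label{C:dep}
Let $\{\varepsilon_t\}$ be a centred stationary Gaussian process with unit variance, whose autocorrelations satisfy $P=\sum_{l\in\mathbb Z}|\rho_l|<\infty$. Then Theorems~\ref{T:main} and~\ref{T:sic} remain true, with constants that also depend on $P$.
\end{Corollary}

\appendix
\section{Proofs}\label{S:proofs}

\subsection{Two useful lemmas}\label{S:lemmas}

Set $\kappa=\sqrt2$ in (S1) and $\kappa=\sqrt{48}$ in (S2).

\begin{Lemma}\label{L:size}
If $m=\mu_I(b)\ge1$, then $m^\gamma/\kappa\le\|Q_Ih_b\|\le m^\gamma$.
\end{Lemma}

\begin{proof}
The sequences $h_b(t)$ and $h_b(t)-(t-b)^r$ have the same image under $Q_I$. On $I$, one of them has only $m$ non-zero entries, each at most $m^r$ in absolute value. This gives the upper bound.

For the lower bound, \eqref{mono} allows us to take $I=N(b,m)$. If $r=0$, the residual has $2m$ entries equal to $\pm1/2$, so its squared norm is $m/2$. If $r=1$, write $x=t-b\in[-m,m]$, so that $h_b=(x+|x|)/2$. By symmetry, the least squares line for $|x|$ is a constant $c$. Hence
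\[
\|Q_Ih_b\|^2\ge\frac14\sum_{x=0}^m(x-c)^2\ge\frac{m(m+1)(m+2)}{48}\ge\frac{m^3}{48}.\qedhere
\]
\end{proof}

Put $\lambda=\sqrt{10\log T}$. Let $A_T$ be the event that
\[
|\ip{\varepsilon}{w}|\le\lambda\|w\|\quad\text{for all } w=\psi_I^b\pm\psi_I^{b'},
\]
where $I$ is any interval and $b\le b'$ are interior to $I$. There are at most $T^4/2$ such vectors, and each inequality fails with probability at most $2\exp(-\lambda^2/2)=2T^{-5}$. Therefore $\Pb(A_T^c)\le1/T$. Taking $b=b'$ shows that $|\ip{\varepsilon}{\psi_I^b}|\le\lambda$ on $A_T$, and so
\begin{equation}\label{upper}
\Cc_I^b(Y)\le\|Q_If\|+\lambda.
\end{equation}

\begin{Lemma}\label{L:fit}
Suppose that $A_T$ holds, that $I$ has exactly one interior change-point $\tau$, and that $b$ maximises $\Cc_I^b(Y)$. Then $\|Q_I(f-\beta h_b)\|\le2\lambda$ for some $\beta\in\R$.
\end{Lemma}

\begin{proof}
Write $Q_If=au$ with $a>0$ and $u=\pm\psi_I^\tau$, and choose $v=\pm\psi_I^b$ with $\ip Yv\ge0$. Both $u$ and $v$ are unit vectors in the range of $Q_I$. Since $b$ is a maximiser,
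\[
0\le\ip{Y}{v-u}=a\ip{u}{v-u}+\ip{\varepsilon}{v-u}\le-\frac a2\|v-u\|^2+\lambda\|v-u\|.
\]
Thus $\|Q_If-av\|=a\|u-v\|\le2\lambda$, and $av$ is a multiple of $Q_Ih_b$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:main}}\label{S:main}

The plan is as follows.
\begin{itemize}
\item Step One finds a short significant drawn interval around each change-point.
\item Step Two defines the cores. It shows that a significant interval contains a core, and that it splits this core if no other change-point is present.
\item Step Three concludes that every core is split exactly once.
\end{itemize}

\begin{proof}
We take
\begin{equation}\label{constants}
C_1=(4\kappa+1)\sqrt{10},\qquad C_2=\frac{6^{-\gamma}}{2\kappa},\qquad C_3=(40\kappa^2)^{1/(2r+1)},\qquad \Cl=\frac{2C_1}{C_2}.
\end{equation}
The only role of $\Cl$ is to make the range of thresholds non-empty. With $k=\lceil\delta_T/6\rceil$, we have
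\begin{equation}\label{cond}
\zeta_T\ge(4\kappa+1)\lambda,\qquad \Delta_jk^\gamma>2\kappa\zeta_T\ \text{ for all } j,\qquad \delta_T\ge4k-3+r.
\end{equation}
The first two inequalities follow from the conditions on $\zeta_T$. The third is the assumption $\delta_T\ge r+1$ if $k=1$, and follows from $\delta_T\ge6k-5$ if $k\ge2$.

\subsubsection*{Step One.}

For each $j$, consider the $k^2$ intervals
\[
[\tau_j-x+1,\;\tau_j+y],\qquad x,y\in\{k+r,\ldots,2k+r-1\}.
\]
They lie in $[1,T]$ by \eqref{cond} and are long enough to be drawn. The probability that, for some $j$, none of them is drawn is at most
\[
q\Big(1-\frac{k^2}{T^2}\Big)^M\le\frac{T}{\delta_T}\exp\Big(-\frac{M\delta_T^2}{36T^2}\Big)\le\frac1T.
\]
So, with probability at least $1-2/T$, the event $A_T$ holds and one such interval $W_j$ is drawn for every $j$. The rest of the proof is deterministic on this event. The intervals $W_j$ have three properties.
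\begin{enumerate}[label=(\alph*)]
\item\label{short} \emph{An interval no longer than $W_j$ has at most one interior change-point.} Its interior consists of at most $x+y-1-r\le4k-3+r\le\delta_T$ consecutive integers.
\item\label{sig} \emph{$W_j$ is significant.} Its only interior change-point $\tau_j$ has margin at least $k$. By Lemma~\ref{L:size} and \eqref{cond}, the contrast at $\tau_j$ is at least $\Delta_jk^\gamma/\kappa-\lambda>\zeta_T$.
\item\label{safe} \emph{A split within $k-1$ of $\tau_i$, $i\ne j$, does not divide $W_j$.} Such a split is at distance at least $\delta_T-k+1\ge3k+r-2$ from $\tau_j$, whereas a split dividing $W_j$ is within $2k+r-2$ of $\tau_j$.
\end{enumerate}

\subsubsection*{Step Two.}

Let $m_j$ be the least positive integer with $\Delta_jm_j^\gamma>2\kappa\lambda$. The \emph{core} of $\tau_j$ is $K_j=N(\tau_j,m_j)$. By \eqref{cond}, $m_j\le k$ and $2(k-1)<\delta_T$, so the interiors of the cores are disjoint. We need two further facts.
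\begin{enumerate}[label=(\alph*),start=4]
\item\label{contains} \emph{Every significant interval contains a core.}

Suppose that $I$ contains no core. Then each interior change-point $\tau_j$ has $\mu_I(\tau_j)<m_j\le\delta_T$. Since change-points are at least $\delta_T$ apart, there are at most two of them, one for each end of $I$. Each has $\Delta_j\|Q_Ih_{\tau_j}\|\le\Delta_j(m_j-1)^\gamma\le2\kappa\lambda$ by Lemma~\ref{L:size}. Hence $\|Q_If\|\le4\kappa\lambda$, and by \eqref{upper} every contrast on $I$ is at most $(4\kappa+1)\lambda\le\zeta_T$.

\item\label{hits} \emph{If $I\supset K_j$ and $\tau_j$ is the only interior change-point of $I$, then every maximiser $b$ of $\Cc_I^b(Y)$ is interior to $K_j$.}

Otherwise $Q_{K_j}h_b=0$ by \eqref{vanish}. Lemma~\ref{L:size}, \eqref{mono} and Lemma~\ref{L:fit} then give the contradiction
\[
2\lambda<\Delta_jm_j^\gamma/\kappa\le\|Q_{K_j}f\|=\|Q_{K_j}(f-\beta h_b)\|\le\|Q_I(f-\beta h_b)\|\le2\lambda.
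\]
\end{enumerate}

\subsubsection*{Step Three.}

At any stage, the splits made so far divide $[1,T]$ into blocks, and the algorithm works on one of these blocks. Call a core \emph{free} if no split made so far is interior to it. We claim that each split is interior to a core that was free until then.

Suppose that this is true of the splits made so far. If $K_j$ is free, each of them is interior to some other core, so \ref{safe} gives
\begin{equation}\label{free}
K_j\text{ is free}\quad\Longrightarrow\quad W_j\text{ lies within one block.}
\end{equation}
Let $I$ be the next interval selected. By \ref{contains}, it contains a core $K_j$. This core lies within the current block and is therefore free. By \eqref{free} and \ref{sig}, $W_j$ is a significant drawn interval in the same block, so $I$ is no longer than $W_j$. By \ref{short} and \ref{hits}, the new split is interior to $K_j$. The claim follows by induction.

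When the algorithm ends, no block contains a significant drawn interval, so by \eqref{free} and \ref{sig} no core is free. There is thus exactly one split interior to each core, and there are no others. Hence $\hat q=q$ and $|\hat\tau_j-\tau_j|\le m_j-1$ for every $j$. By the definition of $m_j$,
\begin{equation}\label{rate}
\Delta_j|\hat\tau_j-\tau_j|^\gamma\le2\kappa\lambda.
\end{equation}
Raising this to the power $1/\gamma$ gives the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{T:sic}}

The faster rate in (S2) needs one more estimate, which says that misplacing a kink leaves an error far away from it.

\begin{Lemma}\label{L:kink}
Let $r=1$, $K=N(\tau,2n)\subset[1,T]$ and $|b-\tau|\le n$. Then, for every $\beta\in\R$,
\[
\|Q_K(h_\tau-\beta h_b)\|\ge|b-\tau|\sqrt n/18.
\]
\end{Lemma}

\begin{proof}
The residual agrees with one line on $[\tau-2n,\tau-n]$ and with another on $[\tau+n,\tau+2n]$. These lines differ by $(t-\tau)-\beta(t-b)$, so one of them has absolute value at least $|b-\tau|/2$ at $t=b$. Write it as $\theta_0+\theta_1(t-c)$, where $c$ is the midpoint of its interval. Its sum of squares on that interval is at least $n(\theta_0^2+\theta_1^2n^2/12)$. Since $|b-c|\le5n/2$, the Cauchy--Schwarz inequality gives $(b-\tau)^2/4\le76(\theta_0^2+\theta_1^2n^2/12)$. Finally, $4\cdot76<18^2$.
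\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:sic}]
Let $T$ be large, and let $\lesssim$ and $\gtrsim$ hide constants independent of $T$. The condition on $M$ implies that of Theorem~\ref{T:main}, and we work on the event of Step One above.

\subsubsection*{Part I. A good candidate}

We show that some output $S^*$ of NOT has $|S^*|=q$ and admits $g\in V_{S^*}$ with $\|g-f\|\lesssim\lambda$. If $q=0$, the empty set will do. Otherwise take $\zeta_T=C_2\delta_T^\gamma\fl/2\gtrsim\sqrt T$. Theorem~\ref{T:main} applies and gives splits $b_1<\cdots<b_q$. With $g=p+\sum_ja_jh_{b_j}$, it suffices to show that $\Delta_j\|h_{b_j}-h_{\tau_j}\|\lesssim\lambda$. In (S1), this is \eqref{rate}.

In (S2), every slope of $f$ is at most $2\bar C/(\delta_T-1)$ in absolute value, so $1/T\lesssim\Delta_j\lesssim1/T$. Let $I$ be the interval that produced $b_j$. By Step Three, its only interior change-point is $\tau_j$. From \eqref{upper} and Lemma~\ref{L:size} we get $\zeta_T-\lambda<\Delta_j\mu_I(\tau_j)^{3/2}$, so $n=\lfloor\mu_I(\tau_j)/2\rfloor\gtrsim T$. Moreover, \eqref{rate} gives $|b_j-\tau_j|=o(T)$, so $|b_j-\tau_j|\le n$. Lemmas~\ref{L:fit} and~\ref{L:kink}, together with \eqref{mono}, now yield $\Delta_j|b_j-\tau_j|\sqrt n\le36\lambda$. This suffices, because $\|h_{b_j}-h_{\tau_j}\|\le|b_j-\tau_j|\sqrt T$.

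\subsubsection*{Part II. The number of change-points}

Consider the normalised constant and centred linear vectors on all intervals. There are $T^2$ of them, so outside an event of probability at most $2T^{-3}$ each satisfies $|\ip{\varepsilon}{w}|\le\lambda$. Assume this from now on. If $v\in V_S$, then $v-f$ is linear on each of at most $|S|+q+1$ blocks, and so lies in the span of at most $2(|S|+q+1)$ orthonormal vectors of this kind. Therefore
\[
2|\ip{\varepsilon}{v-f}|\le2\lambda\sqrt{2(|S|+q+1)}\,\|v-f\|\le\tfrac12\|v-f\|^2+4(|S|+q+1)\lambda^2.
\]
Let $\hat S$ be the selected set and $\hat f\in V_{\hat S}$ its least squares fit. Comparison with $S^*$ gives $\|Y-\hat f\|^2+\hat q\log^\alpha T\le\|Y-g\|^2+q\log^\alpha T$. Expanding the squares and applying the last display to $\hat f$ and to $g$, we obtain
\begin{equation}\label{basic}
\tfrac12\|\hat f-f\|^2+(\hat q-q)(\log^\alpha T-4\lambda^2)\le\tfrac32\|g-f\|^2+8(2q+1)\lambda^2\lesssim\lambda^2.
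\end{equation}
As $\alpha>1$, it follows that $\hat q\le q$ and $\|\hat f-f\|^2\lesssim\log^\alpha T$.

Now put $n=\lfloor\delta_T/4\rfloor$. If $1\le m\le n$ and no point of $\hat S$ is interior to $K=N(\tau_j,m)$, then $Q_K\hat f=0$, so
\begin{equation}\label{miss}
\Delta_jm^\gamma/\kappa\le\|Q_Kf\|\le\|\hat f-f\|.
\end{equation}
This is impossible for $m=n$, since $\Delta_jn^\gamma\gtrsim\sqrt T$. Each $\tau_j$ therefore has a point of $\hat S$ at distance less than $n$. Hence $\hat q=q$ and $|\hat\tau_j-\tau_j|<n$, and \eqref{basic} improves to $\|\hat f-f\|\lesssim\lambda$.

\subsubsection*{Part III. The locations}

In (S1), if $\hat\tau_j\ne\tau_j$, then \eqref{miss} with $m=|\hat\tau_j-\tau_j|$ gives $|\hat\tau_j-\tau_j|\lesssim\lambda^2$. In (S2), the only true and estimated change-points interior to $K=N(\tau_j,2n)$ are $\tau_j$ and $\hat\tau_j$. By Lemma~\ref{L:kink},
\[
\Delta_j|\hat\tau_j-\tau_j|\sqrt n/18\le\|Q_K(f-\hat f)\|\lesssim\lambda,
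\]
so $|\hat\tau_j-\tau_j|\lesssim\lambda\sqrt T$.
\end{proof}

\subsection{Proof of Corollary~\ref{C:dep}}

\begin{proof}
For every $w\in\R^T$,
\[
\mathrm{Var}\,\ip{\varepsilon}{w}\le\sum_{s,t}|\rho_{s-t}|\frac{w_s^2+w_t^2}{2}\le P\|w\|^2.
\]
The union bounds above therefore hold with $\lambda=\sqrt{10P\log T}$. In \eqref{constants}, multiply $C_1$ and $\Cl$ by $\sqrt P$, and $C_3$ by $P^{1/(2r+1)}$. The rest of both proofs is unchanged.
\end{proof}

\end{document}
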